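\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LIK}{\mathcal{L}}
\newcommand\KLD[2]{{\rm D_{KL}}[{#1}\,\|\,{#2}]}
\newcommand\JSD[2]{{\rm D_{JS}}[{#1}\,\|\,{#2}]}
\newcommand\DK[1]{{\rm D}_{#1}[p\,\|\,q]}
\newcommand\INFO[1]{{\rm I}[#1]}
\newcommand\INFOJS[1]{{\rm I_{JS}}[#1]}

\title{From Jensen--Shannon to Kullback--Leibler:\\ A Chain of Optimal Bounds for Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual Information (MI) is usually maximized through a classification loss, so it matters how much MI a given loss guarantees. For binary discriminators, Dorent, Golland and Wells answered this question with the optimal lower bound on the Kullback--Leibler divergence (KLD) in terms of the Jensen--Shannon divergence (JSD). We prove that their bound is the first term of a nondecreasing sequence of bounds that converges to the KLD. The $K$-th term is the optimal lower bound on the KLD in terms of the $K$-sample InfoNCE loss. We determine all cases of equality; outside one explicit family of distributions and its mirror image, every step is strict. The second term has a closed form, and for distant Gaussians it is asymptotically at least twice the JSD bound. For MI, we obtain the best possible form of the InfoNCE inequality. It is stronger than the usual form at every nontrivial loss value, it is not capped at $\log K$, and it is attained at every value of the MI.
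\end{abstract}

\section{Introduction}
Many representation learning methods aim to increase the Mutual Information (MI)
\begin{equation}
\INFO{U;V}\doteq\KLD{p_{UV}}{p_U\otimes p_V}
\end{equation}
between two encoded variables. This Kullback--Leibler divergence (KLD) is hard to optimize, and a classification loss usually takes its place. Two losses are common.

The first is the cross-entropy of a binary discriminator \cite{hjelm}, whose optimal value is governed by the Jensen--Shannon divergence (JSD). Dorent, Golland and Wells \cite[Theorem 4.1]{dorent} proved that
\begin{equation}\label{eq:source}
\Xi(\JSD{p}{q})\le\KLD{p}{q},\qquad
\Xi^{-1}(y)=\log2-\tfrac12\left[(1+e^{-y})\log(1+e^{-y})+ye^{-y}\right].
\end{equation}
No larger function of the JSD alone works, but the two sides can be far apart.

The second is the InfoNCE loss $\LIK_K$ \cite{oord}, the cross-entropy for finding one positive sample among $K$ candidates. Its optimal value is governed by the $K$-way Jensen--Shannon divergence ${\rm D}_K$ \cite{ryu}. The standard guarantee \cite{oord,poole} is
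\begin{equation}\label{eq:standard}
\log K-\LIK_K\le\INFO{U;V},
\end{equation}
which never certifies more than $\log K$ nats.

This paper strengthens both results. Our main theorem refines \eqref{eq:source} into the chain
\begin{equation}
\Xi(\JSD{p}{q})\le\Xi_2(\DK{2})\le\Xi_3(\DK{3})\le\cdots\nearrow\KLD{p}{q},
\end{equation}
where $\Xi_K$ is given by a binomial expectation. Every link is optimal. The first new term is explicit:
\begin{equation}\label{eq:two}
\Xi(\JSD{p}{q})\;\le\;-\log\left(1-\frac{\JSD{p\otimes q}{q\otimes p}}{\log2}\right)\;\le\;\KLD{p}{q}.
\end{equation}
For the usual InfoNCE loss and any critic, we deduce
\begin{equation}
\Xi_K(\log K-\LIK_K)\le\INFO{U;V}.
\end{equation}
Here $\Xi_K(x)>x$ for $0<x<\log K$, and $\Xi_K(x)\to\infty$ as $x\to\log K$. The ceiling in \eqref{eq:standard} can therefore be removed without changing the loss.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:kway} recalls the $K$-way divergence. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendix. Logarithms are natural.

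\section{Related work}\label{sec:related}

\textbf{Inequalities between divergences:} Harremo\"es and Vajda \cite{hv} reduced the comparison of two $f$-divergences to Bernoulli pairs, which they studied through a Jacobian. This is the route to \eqref{eq:source} in \cite{dorent}, the work closest to ours. Guntuboyina, Saha and Schiebinger \cite{gss} treated several $f$-divergence constraints at once. These reductions use the fact that an $f$-divergence is affine in the law of the likelihood ratio. The divergence ${\rm D}_K$ has degree $K$ in that law, so they do not apply to it directly. Our comparison of the JSD with ${\rm D}_2$ is similar in spirit to the extremes of information combining \cite{ssz}, which concern symmetric channels.

\textbf{InfoNCE and Mutual Information:} Inequality \eqref{eq:standard} was proposed in \cite{oord} and proved in \cite{poole}. Song and Ermon \cite{song} pass the $\log K$ ceiling by modifying the objective. Whiteley \cite{whiteley} quantifies the approach of the loss to its many-negatives limit for bounded scores. The expected logarithm of one plus a binomial variable, which defines our $\Xi_K$, is familiar as the class-collision term in latent class models of contrastive learning \cite{arora,nozawa}. We show that it is extremal among all distributions.

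Ryu et al.\ \cite{ryu} identified the divergence ${\rm D}_K$ as the target of InfoNCE, and they introduced an anchored version of the loss. Theorem~2 in the arXiv version of their paper also states a bound that reads, in nats,
\begin{equation}\label{eq:ryu}
\DK{K}\le\log K-\log\left(1+(K-1)e^{-\KLD{p}{q}}\right).
\end{equation}
This bound does not hold in general. For $K=2$ and the Bernoulli distributions $p=B(1)$, $q=B(1/2)$, its left side is $\frac12\log2\approx0.347$ and its right side is $\log\frac43\approx0.288$. Theorem~\ref{thm:main} gives the best valid bound of this kind, in which $(K-1)e^{-{\rm D_{KL}}}$ is replaced by a binomial variable with that mean and the logarithm is averaged.

\textbf{Techniques:} We use several classical ideas: exponential integral representations of the logarithm (see \cite{merhav}), single-crossing comparisons \cite{karlin}, supporting hyperplanes for moment problems (see \cite{wits}), and Lindeberg's replacement of one variable at a time. Lemma~\ref{lem:twopoint} adapts the Jacobian method of \cite{hv,dorent}. To our knowledge, the optimal functions $\Xi_K$, the monotonicity of the resulting bounds, and their comparison with \eqref{eq:source} are new.

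\section{The $K$-way Jensen--Shannon divergence}\label{sec:kway}
Let $p,q$ be probability distributions on a measurable space, and let $K\ge2$. Draw $Z$ uniformly from $\{1,\dots,K\}$. Given $Z$, draw independent $X_1,\dots,X_K$ with $X_Z\sim p$ and $X_j\sim q$ for $j\ne Z$. Following \cite{ryu}, set
\begin{equation}
H_K\doteq{\rm H}[Z\mid X_1,\dots,X_K],\qquad \DK{K}\doteq\INFO{Z;X_1,\dots,X_K}=\log K-H_K.
\end{equation}
In particular, $\DK{2}=\JSD{p\otimes q}{q\otimes p}$. To handle the ordinary JSD in the same notation, we put
\begin{equation}
H_1\doteq2\left(\log2-\JSD{p}{q}\right).
\end{equation}

We call $(p,q)$ \emph{flat}, with parameter $\varepsilon\in(0,1]$, if $p=q(\,\cdot\mid S)$ for an event $S$ with $q(S)=\varepsilon$. An example is $(B(1),B(\varepsilon))$. A flat pair has $\KLD{p}{q}=-\log\varepsilon$, and its posterior for $Z$ is uniform on $\{j:X_j\in S\}$. It therefore has $H_K=\ell_K(\varepsilon)$, where
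\begin{equation}
\ell_K(\varepsilon)\doteq\sum_{j=0}^{K-1}\binom{K-1}{j}\varepsilon^j(1-\varepsilon)^{K-1-j}\log(1+j),\qquad K\ge2.
\end{equation}
Direct computation also gives $H_1=\ell_1(\varepsilon)\doteq(1+\varepsilon)\log(1+\varepsilon)-\varepsilon\log\varepsilon$.

Each $\ell_K$ is continuous and strictly increasing on $[0,1]$. Its range is $[0,\log K]$ for $K\ge2$ and $[0,2\log2]$ for $K=1$. For an arbitrary pair $(p,q)$ we may thus define
\begin{equation}
\varepsilon_K\doteq\ell_K^{-1}(H_K),\qquad K\ge1.
\end{equation}
This is the parameter of the flat pair that is exactly as hard to classify as $(p,q)$. The left side of \eqref{eq:source} equals $-\log\varepsilon_1$.

\section{Contrastive losses give increasing optimal bounds on Mutual Information}\label{sec:main}
We first treat arbitrary pairs of distributions. We then pass to MI and trained critics, and finally to classifiers with unequal class priors.

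\subsection{A chain of lower bounds on the Kullback--Leibler divergence}
For $K\ge2$, define the strictly increasing bijection $\Xi_K:[0,\log K)\to[0,\infty)$ through
\begin{equation}
\Xi_K^{-1}(y)\doteq\log K-\ell_K(e^{-y}).
\end{equation}
Then $\Xi_K(\DK{K})=-\log\varepsilon_K$. Since $\ell_2(\varepsilon)=\varepsilon\log2$, we have $\Xi_2(x)=-\log(1-x/\log2)$.

\begin{theorem}\label{thm:main}
Let $p,q$ be probability distributions that are not mutually singular. Then
\begin{equation}\label{eq:chain}
\Xi(\JSD{p}{q})\le\Xi_2(\DK{2})\le\Xi_3(\DK{3})\le\cdots\le\KLD{p}{q}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] The first inequality is an equality if and only if $(p,q)$ or $(q,p)$ is flat.
\item[(b)] If $(p,q)$ is flat, all terms are equal. Otherwise, for every $K\ge2$,
\[\Xi_K(\DK{K})<\Xi_{K+1}(\DK{K+1})<\KLD{p}{q}.\]
\item[(c)] The sequence converges to $\KLD{p}{q}$, whether or not this is finite. If the $\chi^2$-divergence is finite, then
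\[\KLD{p}{q}-\Xi_K(\DK{K})\le\log\left(1+\chi^2(p\,\|\,q)/K\right).\]
\end{enumerate}
\end{theorem}

For mutually singular pairs all $\varepsilon_K$ vanish, and every term is $+\infty$. Flat pairs give all terms of \eqref{eq:chain} any prescribed common value in $[0,\infty)$. Hence no comparison between two terms can be improved at any value. In particular, $\Xi_K$ is the largest function of ${\rm D}_K$ that bounds the KLD from below.

The proof, in Appendix~\ref{app:main}, has two main parts. For $K\ge2$, we express $H_K$ through the Laplace transform of the likelihood ratio, and show that this transform crosses that of a flat pair at most once. The first link needs a different argument, because it is symmetric in $p$ and $q$ and has two families of extremizers. There we maximize $H_2$ with $H_1$ fixed, show that a maximizer has a two-valued likelihood ratio, and show that one of the two values must be $0$ or $\infty$.

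\subsection{Lower bounds on Mutual Information from contrastive losses}
Assume $p_{UV}\ll p_U\otimes p_V$, which holds whenever the MI is finite. Let $(U_1,V_1)\sim p_{UV}$ and $(U_j,V_j)\sim p_U\otimes p_V$, $2\le j\le K$, be independent pairs. For a real-valued measurable critic $T$, define
\begin{align}
\LIK_K^{\rm ind}(T)&\doteq\E\log\Big(1+\sum_{j=2}^Ke^{T(U_j,V_j)-T(U_1,V_1)}\Big),\\
\LIK_K^{\rm NCE}(T)&\doteq\E\log\Big(1+\sum_{j=2}^Ke^{T(U_1,V_j)-T(U_1,V_1)}\Big).
\end{align}
The first loss uses independent negative pairs. The second is the usual InfoNCE loss, in which all candidates share the query $U_1$. Set $\Xi_K(x)=0$ for $x<0$, and let
\begin{equation}
I_K^{\bullet}\doteq\sup_T\;\Xi_K\left(\log K-\LIK_K^\bullet(T)\right),\qquad\bullet\in\{{\rm ind},{\rm NCE}\}.
\end{equation}
As in \cite{dorent}, write $\INFOJS{U;V}\doteq\JSD{p_{UV}}{p_U\otimes p_V}$.

\begin{theorem}\label{thm:mi}
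For every $K\ge2$,
\begin{equation}
\max\left\{\Xi(\INFOJS{U;V}),\,I_K^{\rm NCE}\right\}\le I_K^{\rm ind}\le\INFO{U;V}.
\end{equation}
Both $I_K^{\rm ind}$ and $I_K^{\rm NCE}$ are nondecreasing in $K$ and converge to $\INFO{U;V}$.
\end{theorem}

For $K=2$, every critic thus satisfies
\begin{equation}
\INFO{U;V}\ge\log\frac{\log2}{\E\log\left(1+e^{T(U_2,V_2)-T(U_1,V_1)}\right)}.
\end{equation}
This bound uses the same two kinds of samples as the discriminator bound of \cite{dorent}. It needs no numerical inversion, and its supremum over critics is never smaller.

\subsection{Classifiers with arbitrary class priors}
Flat pairs remain extremal for the KLD under any class prior. Let $K\ge1$, add a class $Z=0$ under which all of $X_1,\dots,X_K$ have law $q$, and give $Z$ a prior $w=(w_0,\dots,w_K)$. Write $H_w(p,q)$ for the resulting conditional entropy of $Z$.

\begin{theorem}\label{thm:prior}
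If $\KLD{p}{q}\le y<\infty$, then $H_w(p,q)\ge H_w(B(1),B(e^{-y}))$.
\end{theorem}

The case $w=(\frac12,\frac12)$ is \eqref{eq:source}. Other priors give the optimal inequality for unbalanced binary discriminators ($K=1$) and for the anchored InfoNCE loss of \cite{ryu} ($w_1=\dots=w_K$).

\section{Examples}\label{sec:examples}
We examine the tightness of the bounds for MI, and then the size of the gain over \eqref{eq:source}.

\subsection{Tightness in the Mutual Information setting}
In \cite{dorent}, equality in \eqref{eq:source} is exhibited for joint distributions whose MI is the logarithm of an integer. In fact the whole chain is tight at every value.

\begin{proposition}
For every $y\ge0$ there is a pair $(U,V)$ such that, for all $K\ge2$,
\[\Xi(\INFOJS{U;V})=I_K^{\rm NCE}=I_K^{\rm ind}=\INFO{U;V}=y.\]
\end{proposition}
\begin{proof}
Take independent $U$ and $W$, uniform on $[0,1)$ and $[0,e^{-y})$ respectively, and let $V=U+W \bmod 1$. Then $(p_{UV},p_U\otimes p_V)$ and all pairs $(p_{V|U=u},p_V)$ are flat with parameter $e^{-y}$. The optimal losses, given by \eqref{eq:optloss} below, both equal $\ell_K(e^{-y})$.
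\end{proof}

More generally, for any $p\ll q$, take the density of $W$ to be the quantile function of $dp/dq$ under $q$. Then $(p_{UV},p_U\otimes p_V)$ has the same likelihood ratio law as $(p,q)$, and so the same chain \eqref{eq:chain}. The next two examples therefore also occur for MI.

\subsection{Gaussian and non-Gaussian distributions}
The gain at the first link is unbounded.

\begin{proposition}
Let $p=\mathcal N(t,1)$ and $q=\mathcal N(0,1)$, so that $\KLD{p}{q}=t^2/2$. As $t\to\infty$,
\[\Xi(\JSD{p}{q})\le t^2/8+O(\log t),\qquad\text{whereas}\qquad\Xi_2(\DK{2})\ge t^2/4.\]
\end{proposition}
\begin{proof}
By \eqref{eq:HK} and \eqref{eq:CS} below, $H_2\le(\int\sqrt{pq})^2\log2=e^{-t^2/4}\log2$, which is the second claim. The same formulas give
\[H_1\ge2\log2\int\min(p,q)=4\log2\cdot\Pr[\mathcal N(0,1)>t/2]=e^{-t^2/8-O(\log t)}.\]
Let $y=\Xi(\JSD{p}{q})\le t^2/2$. Convexity gives $(1+\varepsilon)\log(1+\varepsilon)\le2\varepsilon\log2$ on $[0,1]$, so $H_1=\ell_1(e^{-y})\le e^{-y}(t^2/2+2\log2)$. Comparing the two estimates of $H_1$ proves the first claim.
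\end{proof}

For a solvable example with small divergence, let $q(x)=e^{-x}$ and $p(x)=xe^{-x}$ on $(0,\infty)$. The KLD is $1-\gamma\approx0.423$, where $\gamma$ is Euler's constant. Lemma~\ref{lem:rep}, with $g(s)=s/(1+s)$, gives $H_K=\frac12+\dots+\frac1K$ for $K\ge2$. Also $H_1=\gamma+\int_0^\infty e^{-s}(1+s)^{-1}ds\approx1.1736$. The rounded bounds are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& JSD & $K=2$ & $K=3$ & $K=4$\\
\midrule
Earlier bounds: $\Xi({\rm D_{JS}})$ and ${\rm D}_K$ & 0.322 & 0.193 & 0.265 & 0.303\\
Theorem~\ref{thm:main}: $\Xi_K({\rm D}_K)$ & -- & 0.327 & 0.351 & 0.366\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Shared and independent queries}
The comparison with the JSD in Theorem~\ref{thm:mi} needs independent negative pairs. Let $U=V$ have finite support and a non-uniform mass function $P$ on it. The pair $(p_{V|U=u},p_V)$ is flat with parameter $P(u)$, so $I_2^{\rm NCE}=-\log\E P(U)$. For the joint pair, strict concavity of $\ell_1$ gives $H_1=\E\,\ell_1(P(U))<\ell_1(\E P(U))$. Hence $I_2^{\rm NCE}<\Xi(\INFOJS{U;V})\le I_2^{\rm ind}$.

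\section{Conclusion}\label{sec:conclusion}
The optimal JSD bound on the KLD begins a chain of optimal bounds that increases to the KLD itself. The later terms come from contrastive losses already in use, and they give the exact amount of MI that each loss value guarantees. All statements concern population losses. They do not remove the limits on certifying large MI from finite data \cite{mcallester}, and we make no claim about the relative performance of trained networks.

\appendix
\section{Appendix: Proofs of the theorems}
We identify $p$ and $q$ with their densities relative to $m=(p+q)/2$, and write $r=p/q\in[0,\infty]$. Let $R,R_1,R_2,\dots$ be independent copies of $r(X)$ with $X\sim q$. Then $\E R\le1$, with equality exactly when $p\ll q$. For nonnegative arguments, with $0\log0=0$, define
\[\kappa(a_1,\dots,a_n)\doteq\Big(\sum_ia_i\Big)\log\Big(\sum_ia_i\Big)-\sum_ia_i\log a_i.\]
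This function is symmetric, nonnegative and homogeneous of degree one. It vanishes exactly when at most one argument is nonzero, and it satisfies
\begin{equation}\label{eq:group}
\kappa(a_1,\dots,a_n)=\kappa(a_1,\dots,a_{n-1})+\kappa(a_1+\dots+a_{n-1},a_n).
\end{equation}
The conditional entropy of a class label is the integral of $\kappa$ applied to the prior-weighted class densities. Where some $q(x_j)$ vanishes, at most one class density is nonzero. Elsewhere we can factor out $\prod_jq(x_j)$. Therefore
\begin{equation}\label{eq:HK}
H_1=\E\,\kappa(1,R),\qquad H_K=\frac1K\,\E\,\kappa(R_1,\dots,R_K)\quad(K\ge2).
\end{equation}
In particular, all $\varepsilon_K$ are positive unless $p$ and $q$ are mutually singular.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We start with the links for $K\ge2$. Put
\[g(s)\doteq\E[1-e^{-sR}],\qquad g_\varepsilon(s)\doteq\varepsilon(1-e^{-s/\varepsilon}),\qquad s\ge0.\]
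By uniqueness of Laplace transforms, $g\equiv g_\varepsilon$ exactly when $R$ equals $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. This says that $(p,q)$ is flat with parameter $\varepsilon$.

\begin{lemma}\label{lem:rep}
For $a,b\ge0$,
\begin{equation}\label{eq:kernel}
\kappa(a,b)=\int_0^\infty(1-e^{-sa})(1-e^{-sb})\frac{ds}{s^2}.
\end{equation}
For $K\ge2$,
\begin{equation}\label{eq:rep}
H_K=\int_0^\infty\Phi_K(g(s))\frac{ds}{s^2},\qquad\Phi_K(x)\doteq\int_0^x\left(1-(1-v)^{K-1}\right)dv.
\end{equation}
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:kernel} equal $\int_0^a\int_0^b(x+y)^{-1}dy\,dx$. By \eqref{eq:group}, $\kappa(R_1,\dots,R_K)=\sum_{j=2}^K\kappa(R_1+\dots+R_{j-1},R_j)$. Independence and Tonelli's theorem give
\[KH_K=\int_0^\infty\sum_{j=2}^K\left(1-(1-g)^{j-1}\right)g\,\frac{ds}{s^2}=\int_0^\infty\left(Kg-1+(1-g)^K\right)\frac{ds}{s^2}.\]
The last bracket is $K\Phi_K(g)$.
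\end{proof}

Monotonicity and the Cauchy--Schwarz inequality in \eqref{eq:kernel} give the familiar bounds (cf.\ \cite{lin})
\begin{equation}\label{eq:CS}
2\log2\cdot\min(a,b)\le\kappa(a,b)\le2\log2\cdot\sqrt{ab}.
\end{equation}
The upper bound is strict when $a$ and $b$ are positive and distinct.

\begin{lemma}\label{lem:cross}
Let $\varepsilon\in(0,1]$. If $g-g_\varepsilon$ takes both signs, there is $s_0\in(0,\infty)$ such that $g\le g_\varepsilon$ on $[0,s_0]$ and $g>g_\varepsilon$ on $(s_0,\infty)$.
\end{lemma}
\begin{proof}
We have
\[e^{s/\varepsilon}(g-g_\varepsilon)'(s)=\E\left[Re^{-s(R-1/\varepsilon)}\right]-1.\]
The right side is convex in $s$ and is at most $0$ at $s=0$. The set where it is nonpositive is therefore an interval containing $0$. So $g-g_\varepsilon$, which vanishes at $0$, is nonincreasing on this interval and strictly increasing afterwards.
\end{proof}

\begin{lemma}\label{lem:step}
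If $(p,q)$ is neither flat nor mutually singular, then $\varepsilon_{K+1}<\varepsilon_K$ for all $K\ge2$.
\end{lemma}
\begin{proof}
Let $\varepsilon=\varepsilon_K$. Applying \eqref{eq:rep} to $(p,q)$ and to a flat pair gives
\[\int_0^\infty\left(\Phi_K(g)-\Phi_K(g_\varepsilon)\right)\frac{ds}{s^2}=H_K-\ell_K(\varepsilon)=0.\]
The function $\Phi_K$ is strictly increasing on $[0,1]$, and $g-g_\varepsilon$ is continuous and not identically zero. Hence $g-g_\varepsilon$ takes both signs. Take $s_0$ from Lemma~\ref{lem:cross} and set $v_0=g_\varepsilon(s_0)\in(0,1)$.

The ratio
\[\frac{\Phi_{K+1}'(v)}{\Phi_K'(v)}=\frac{1-(1-v)^K}{1-(1-v)^{K-1}}=1+\Big(\sum_{j=1}^{K-1}(1-v)^{-j}\Big)^{-1}\]
is strictly decreasing on $(0,1)$. Let $\lambda$ be its value at $v_0$. Then $\Psi=\Phi_{K+1}-\lambda\Phi_K$ is strictly increasing on $[0,v_0]$ and strictly decreasing on $[v_0,1]$.

For $s\le s_0$ we have $g(s)\le g_\varepsilon(s)\le v_0$, so $\Psi(g(s))\le\Psi(g_\varepsilon(s))$. For $s>s_0$ we have $g(s)>g_\varepsilon(s)>v_0$, so $\Psi(g(s))<\Psi(g_\varepsilon(s))$. Integrating against $ds/s^2$ yields
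\[H_{K+1}-\lambda H_K<\ell_{K+1}(\varepsilon)-\lambda\ell_K(\varepsilon),\]
where all four terms are finite. Since $H_K=\ell_K(\varepsilon)$, we obtain $H_{K+1}<\ell_{K+1}(\varepsilon_K)$.
\end{proof}

We turn to the first link, beginning with likelihood ratios that take two values.

\begin{lemma}\label{lem:twopoint}
For $0<a<1<b<\infty$, consider the Bernoulli pair for which $R$ takes the values $a$ and $b$ with probabilities $w_a=\frac{b-1}{b-a}$ and $w_b=\frac{1-a}{b-a}$. There is another such pair with the same $H_1$ and a strictly larger $H_2$.
\end{lemma}
\begin{proof}
For a fixed smooth function $F$, differentiating $\E F(R)=w_aF(a)+w_bF(b)$ and using Taylor's formula gives
\begin{equation}\label{eq:chord}
\partial_a\E F(R)=-\frac{w_a}{b-a}\int_a^b(b-x)F''(x)\,dx,\qquad
\partial_b\E F(R)=\frac{w_b}{b-a}\int_a^b(x-a)F''(x)\,dx.
\end{equation}
For $H_1$ we take $F(x)=\kappa(1,x)$, so $F''(x)=-1/(x(1+x))$. Since $H_2=\frac12\E\kappa(R_1,R_2)$ and $\kappa$ is symmetric, the derivatives of $H_2$ are given by \eqref{eq:chord} with $F(x)=\E\kappa(x,R)$ held fixed at the current $(a,b)$. For this choice,
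\[F''(x)=-\frac1x\,\E\frac{R}{x+R}=-\frac{G(x)}{x(1+x)},\qquad G(x)\doteq\frac{(x+1)(x+ab)}{(x+a)(x+b)}.\]
Write $\langle\varphi\rangle=\int_a^b\varphi(x)\frac{dx}{x(1+x)}$. We obtain
\[
\begin{pmatrix}\partial_aH_1&\partial_bH_1\\ \partial_aH_2&\partial_bH_2\end{pmatrix}
=\frac1{b-a}\begin{pmatrix}w_a\langle b-x\rangle&-w_b\langle x-a\rangle\\ w_a\langle(b-x)G\rangle&-w_b\langle(x-a)G\rangle\end{pmatrix}.
\]
Thus the level set of $H_1$ is locally a smooth curve $b=b(a)$ with $b'(a)>0$. Along it,
\begin{align}
\frac{dH_2}{da}&=\frac{w_a}{(b-a)\langle x-a\rangle}\Big[\langle(b-x)G\rangle\langle x-a\rangle-\langle(x-a)G\rangle\langle b-x\rangle\Big]\notag\\
&=\frac{w_a}{\langle x-a\rangle}\Big[\langle G\rangle\langle1+x\rangle-\langle(1+x)G\rangle\langle1\rangle\Big].\label{eq:cov}
\end{align}
Substitute $x=e^{\mu+z}$, where $\mu=\frac12\log(ab)$ and $|z|\le L=\frac12\log(b/a)$. The bracket in \eqref{eq:cov} becomes $4L^2$ times the covariance of $G(x)$ and $1/(1+x)$ for $z$ uniform on $[-L,L]$. Now
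\[G(x)=1-\frac{(1-a)(b-1)}{a+b+2\sqrt{ab}\,\cosh z}\]
is even in $z$ and strictly increasing in $|z|$. In the covariance we may therefore replace $1/(1+x)$ by its even part,
\[\frac12\left(\frac1{1+e^{\mu+z}}+\frac1{1+e^{\mu-z}}\right)=\frac12-\frac{\sinh\mu}{2(\cosh\mu+\cosh z)}.\]
This is strictly increasing in $|z|$ if $\mu>0$, and strictly decreasing if $\mu<0$. By Chebyshev's covariance inequality, $dH_2/da$ has the sign of $ab-1$.

The product $ab$ increases strictly with $a$ along the curve. If $ab\ge1$, a small increase of $a$ therefore increases $H_2$ strictly. If $ab<1$, a small decrease of $a$ does so.
\end{proof}

\begin{lemma}\label{lem:first}
If $p,q$ are not mutually singular, then $\varepsilon_2\le\varepsilon_1$. Equality holds if and only if $(p,q)$ or $(q,p)$ is flat.
\end{lemma}
\begin{proof}
Let $\varepsilon=\varepsilon_1$. If $\varepsilon=1$, then $p=q$ and the claim is clear. Assume $0<\varepsilon<1$.

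\emph{Step 1: a compact problem.} Let $\pi$ be the law under $m$ of $\theta=p/(p+q)$. It is a law on $[0,1]$ with mean $\frac12$. Every such law arises, from the pair $2\theta\,\pi(d\theta)$, $2(1-\theta)\,\pi(d\theta)$. Write $\bar\theta=1-\theta$, $h(\theta)=\kappa(\theta,\bar\theta)$ and $c(\theta,\eta)=\kappa(\theta\bar\eta,\bar\theta\eta)$. By homogeneity,
\[H_1=2\int h\,d\pi,\qquad H_2=2\iint c\,d\pi\,d\pi.\]
Let $\mathcal C$ be the set of laws with mean $\frac12$ and $H_1=\ell_1(\varepsilon)$. It is convex and weakly compact, and $H_2$ is continuous on it, so a maximizer exists.

Both $H_1$ and $H_2$ are symmetric in $(p,q)$. Hence $\mathcal C$ contains the laws coming from a flat pair with parameter $\varepsilon$ and from its reversal, and both have $H_2=\varepsilon\log2=\ell_2(\varepsilon)$. It suffices to show that every maximizer $\pi^*$ of $H_2$ on $\mathcal C$ is one of these two laws.

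\emph{Step 2: $\pi^*$ is not supported on $\{0,\frac12,1\}$.} Suppose that it is, and let $\tau=\pi^*(\{\frac12\})$. Then $H_1=2\tau\log2$, so $0<\tau<1$, and $H_2=\tau^2\log2$. By \eqref{eq:CS},
\[\ell_1(\tau^2)=\kappa(1,\tau^2)<2\tau\log2=\ell_1(\varepsilon).\]
Thus $\tau^2<\varepsilon$ and $H_2<\varepsilon\log2$, contradicting maximality.

\emph{Step 3: $\pi^*$ is supported on two points.} Let $f(\theta)=\int c(\theta,\eta)\,\pi^*(d\eta)$. Differentiating $H_2$ along segments from $\pi^*$ shows that $\pi^*$ maximizes $\int f\,d\pi$ over $\mathcal C$. On the region $0\le x\le1$, $0\le y\le h(x)$, define
\[M(x,y)=\sup\left\{\int f\,d\pi:\ \int\theta\,d\pi=x,\ \int h\,d\pi=y\right\},\]
where $\pi$ ranges over laws on $[0,1]$. The constraints can be met by mixing $\delta_x$ with the law on $\{0,1\}$ of mean $x$. So $M$ is finite and concave. At the interior point $(\frac12,\frac12\ell_1(\varepsilon))$ it has a supporting affine majorant $\alpha+\beta x+\lambda y$. Testing with point masses gives
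\[\Delta(\theta)\doteq\alpha+\beta\theta+\lambda h(\theta)-f(\theta)\ge0\quad\text{on }[0,1],\qquad\int\Delta\,d\pi^*=0.\]
Thus $\pi^*$ is supported on the zeros of the continuous function $\Delta$.

For $0<\theta<1$, we have $h''(\theta)=-1/(\theta\bar\theta)$ and
\[\partial_\theta^2c(\theta,\eta)=\frac{(\bar\eta-\eta)^2}{\theta\bar\eta+\bar\theta\eta}-\frac{\bar\eta}{\theta}-\frac{\eta}{\bar\theta}=-\frac{\eta\bar\eta}{\theta\bar\theta\,(\theta\bar\eta+\bar\theta\eta)}.\]
The last expression is bounded uniformly in $\eta$ for $\theta$ in compact subsets of $(0,1)$. Hence $\Delta$ is $C^2$ on $(0,1)$, and
\[\theta\bar\theta\,\Delta''(\theta)=\Gamma(\theta)-\lambda,\qquad\Gamma(\theta)\doteq\int\frac{\eta\bar\eta}{\theta\bar\eta+\bar\theta\eta}\,\pi^*(d\eta).\]
The integrand is convex in $\theta$, and strictly so when $\eta\notin\{0,\frac12,1\}$. By Step 2, $\Gamma$ is strictly convex.

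Suppose $\Delta$ has three zeros $\theta_1<\theta_2<\theta_3$ in $[0,1]$. Then $\theta_2$ is an interior minimum, and $\Delta$ has local maxima $\xi_1\in(\theta_1,\theta_2)$ and $\xi_2\in(\theta_2,\theta_3)$. The signs of $\Delta''$ at these points give $\Gamma(\theta_2)\ge\lambda\ge\max\{\Gamma(\xi_1),\Gamma(\xi_2)\}$, contradicting strict convexity. So $\pi^*$ is supported on at most two points. Since $\varepsilon<1$, it is not $\delta_{1/2}$, and it has exactly two atoms $\theta_1<\frac12<\theta_2$.

\emph{Step 4: one atom is an endpoint.} Lemma~\ref{lem:twopoint}, with $a=\theta_1/\bar\theta_1$ and $b=\theta_2/\bar\theta_2$, excludes $0<\theta_1<\theta_2<1$. The case $(\theta_1,\theta_2)=(0,1)$ is excluded because $H_1>0$. If $\theta_1=0$ and $\theta_2<1$, the pair is flat. If $\theta_1>0$ and $\theta_2=1$, its reversal is flat. In either case the value of $H_1$ forces the parameter to be $\varepsilon$.
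\end{proof}

The last lemma collects elementary estimates. The bound ${\rm D}_K\le{\rm D_{KL}}$ and the limit are standard (see \cite{poole,ryu}); we include proofs that cover infinite divergences.

\begin{lemma}\label{lem:limit}
For $K\ge2$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:ellbounds}
\log(K\varepsilon)\le\ell_K(\varepsilon)\le\log(1+K\varepsilon).
\end{equation}
The first inequality is strict for $\varepsilon<1$, so $\Xi_K(x)\ge x$, strictly for $x>0$. Moreover, $\DK{K}\le\KLD{p}{q}$ and $\DK{K}\to\KLD{p}{q}$. If $\chi^2=\chi^2(p\,\|\,q)$ is finite, then $\KLD{p}{q}-\DK{K}\le\log(1+\chi^2/K)$.
\end{lemma}
\begin{proof}
Let $N$ be binomial with parameters $K-1$ and $\varepsilon$. By Jensen's inequality,
\[-\log\E\frac1{1+N}\le\ell_K(\varepsilon)\le\log(1+\E N).\]
Since $\E\frac1{1+N}=\frac{1-(1-\varepsilon)^K}{K\varepsilon}$, we get \eqref{eq:ellbounds} and its strict form.

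Let $\bar P$ be the law of $(X_1,\dots,X_K)$. Each class distribution has divergence $\KLD{p}{q}$ from $q^{\otimes K}$. The chain rule gives $\KLD{p}{q}=\DK{K}+\KLD{\bar P}{q^{\otimes K}}\ge\DK{K}$.

Next, let $X\sim p$ be independent of the $R_j$. Bayes' rule and Jensen's inequality conditionally on $X$ give
\begin{equation}\label{eq:DKform}
\DK{K}=-\E\log\left(\frac1K+\frac{R_2+\dots+R_K}{K\,r(X)}\right)\ge-\E\log\left(\frac1K+\frac1{r(X)}\right).
\end{equation}
The variable $-\log(1/K+1/r(X))$ increases to $\log r(X)$, and it is at least $-1/r(X)$, which is integrable. Monotone convergence gives $\liminf_K\DK{K}\ge\KLD{p}{q}$.

If $\chi^2<\infty$, then $\E\,r(X)=1+\chi^2$, and the identity in \eqref{eq:DKform} gives
\[\KLD{p}{q}-\DK{K}=\E\log\frac{r(X)+R_2+\dots+R_K}{K}\le\log\left(1+\frac{\chi^2}K\right).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a flat pair, every term equals $-\log\varepsilon$. Together with Lemmas~\ref{lem:step} and~\ref{lem:first}, this gives $\varepsilon_1\ge\varepsilon_2\ge\cdots$ with the stated cases of equality. For $n>K$, Lemma~\ref{lem:limit} gives
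\[\KLD{p}{q}\ge\DK{n}=\log n-\ell_n(\varepsilon_n)\ge\log n-\ell_n(\varepsilon_K)\ge-\log\left(\tfrac1n+\varepsilon_K\right).\]
Letting $n\to\infty$ shows that $-\log\varepsilon_K\le\KLD{p}{q}$. For a pair that is not flat, this inequality is strict, because the sequence increases strictly from $K=2$ on. This proves \eqref{eq:chain}, (a) and (b). Part (c) follows from $\DK{K}\le\Xi_K(\DK{K})\le\KLD{p}{q}$ and Lemma~\ref{lem:limit}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mi}}
Averaging over a shared query requires one more property of the functions $\ell_K$.

\begin{lemma}\label{lem:concave}
For $K\ge2$, the function $\ell_{K+1}\circ\ell_K^{-1}$ is concave.
\end{lemma}
\begin{proof}
We show that $\ell_{K+1}'/\ell_K'$ is nonincreasing on $(0,1)$. Let $\omega(z)=-z/\log(1-z)=\int_0^1(1-z)^t\,dt$ for $0<z<1$, and let $\omega(z)=0$ for $z\ge1$. Then $\log\frac{j+2}{j+1}=\int_0^1(1-z)^j\omega(z)\,dz$. For $N$ binomial with parameters $K-2$ and $\varepsilon$,
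\[\frac{\ell_K'(\varepsilon)}{K-1}=\E\log\frac{N+2}{N+1}=\int_0^1(1-\varepsilon z)^{K-2}\omega(z)\,dz=\frac1\varepsilon\int_0^1(1-v)^{K-2}\omega(v/\varepsilon)\,dv.\]
So $\ell_{K+1}'(\varepsilon)/\ell_K'(\varepsilon)$ is $\frac K{K-1}$ times the mean of $1-v$ under the density proportional to $(1-v)^{K-2}\omega(v/\varepsilon)$.

The function $1/\omega(e^t)=\sum_{j\ge0}e^{jt}/(j+1)$ is log-convex for $t<0$. Hence, for $\varepsilon<\varepsilon'$, the ratio $\omega(v/\varepsilon)/\omega(v/\varepsilon')$ is nonincreasing in $v\in(0,\varepsilon')$. By Chebyshev's covariance inequality, the mean of $1-v$ at $\varepsilon$ is at least its mean at $\varepsilon'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
Let $r$, $g$ and $H_K$ refer to the pair $(p_{UV},p_U\otimes p_V)$. Let $g^u$ and $H_K^u$ refer to $(p_{V|U=u},p_V)$, whose likelihood ratio is $r(u,\cdot)$ for almost every $u$. We first recall why
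\begin{equation}\label{eq:optloss}
\inf_T\LIK_K^{\rm ind}(T)=H_K,\qquad\inf_T\LIK_K^{\rm NCE}(T)=\bar H_K\doteq\E H_K^U.
\end{equation}
Each loss is the cross-entropy of a softmax classifier for $Z$, so it is at least the corresponding conditional entropy. Conversely, take $T=\log r$ truncated to $[-n,n]$, and let $r_j$ be the value of $r$ at the $j$-th candidate. As $n\to\infty$, the integrand tends to $\log(1+\sum_{j\ge2}r_j/r_1)$, whose mean is that conditional entropy. It is dominated by $\sum_{j\ge2}(1+r_j/r_1)$, which has mean at most $2(K-1)$. This proves \eqref{eq:optloss}.

Consequently $I_K^{\rm ind}=-\log\ell_K^{-1}(H_K)$ and $I_K^{\rm NCE}=-\log\ell_K^{-1}(\bar H_K)$. Theorem~\ref{thm:main} shows that $I_K^{\rm ind}$ is at least $\Xi(\INFOJS{U;V})$ and increases to $\INFO{U;V}$.

Since $g=\E g^U$ and $\Phi_K$ is convex, \eqref{eq:rep} gives $H_K\le\bar H_K$. Thus $I_K^{\rm NCE}\le I_K^{\rm ind}$.

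Apply Theorem~\ref{thm:main} for each $u$, and then Lemma~\ref{lem:concave} with Jensen's inequality:
\[\bar H_{K+1}\le\E\,\ell_{K+1}\left(\ell_K^{-1}(H_K^U)\right)\le\ell_{K+1}\left(\ell_K^{-1}(\bar H_K)\right).\]
This says that $I_{K+1}^{\rm NCE}\ge I_K^{\rm NCE}$. Finally, $I_K^{\rm NCE}\ge\E[\log K-H_K^U]$ by Lemma~\ref{lem:limit}. The same lemma and Fatou's lemma give $\liminf_KI_K^{\rm NCE}\ge\E\,\KLD{p_{V|U}}{p_V}=\INFO{U;V}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prior}}
\begin{proof}
As in \eqref{eq:HK}, $H_w(p,q)=\E\,\kappa(w_0,w_1R_1,\dots,w_KR_K)$. Let $\varepsilon=e^{-y}$, and let $R^\varepsilon$ equal $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. The function $t\mapsto\kappa(e^t,1)$ is increasing and convex, because its derivative $e^t\log(1+e^{-t})$ is positive and increasing. For $a>0$, homogeneity and Jensen's inequality give
\begin{equation}\label{eq:replace}
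\E\,\kappa(a,R)=\E_p\,\kappa\left(ae^{-\log r},1\right)\ge\kappa(a\varepsilon,1)=\E\,\kappa(a,R^\varepsilon).
\end{equation}
For $a=0$, both sides vanish.

Fix $i\ge1$ with $w_i>0$, and condition on the other variables. By \eqref{eq:group}, the part of $\kappa(w_0,w_1R_1,\dots,w_KR_K)$ that depends on $R_i$ is $w_i\,\kappa(a,R_i)$, where $a=(w_0+\sum_{j\ge1,\,j\ne i}w_jR_j)/w_i$. By \eqref{eq:replace}, replacing $R_i$ with an independent copy of $R^\varepsilon$ does not increase the expectation, whatever the laws of the other variables. After all $K$ replacements, the expectation is $H_w(B(1),B(\varepsilon))$.
\end{proof}

\end{document}
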